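# Learning the Most Extreme Conditional Decomposition of a Group Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional decomposition of Yu and Elwert explains a group disparity within levels of a variable $Q$ chosen by the analyst. We ask what it costs to learn the $Q$ that makes a component largest or smallest, when $Q$ may be any summary of the covariates and all regression functions are unknown. We assume a binary treatment, bounded outcomes, conditional ignorability, and strict overlap. First, if all covariates are eligible and five regression scores have a joint density, the conditional selection component takes both signs as $Q$ varies. Second, under a margin condition that holds whenever this density is bounded, each extreme can be estimated with asymptotic normality and at the efficiency bound that would apply if the extremal $Q$ were known. Beyond the usual double machine learning conditions, this requires score estimates with error $o_p(n^{-1/4})$ in supremum norm or $o_p(n^{-3/8})$ in $L_2$. Third, these exponents are sharp. For the conditional prevalence, effect, and selection components, we determine the minimax rate under the margin condition when only the accuracy of the fitted regressions is known. With $L_2$ accuracy $n^{-1/4}$, that rate is $n^{-1/3}$.

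## 1 Introduction

How a treatment contributes to a disparity depends on who is compared with whom. Should college graduation be compared among students with the same test score, the same grades, or the same composite of the two? Which clinical indicators make two patients equally in need of care? Could a different choice reverse a finding? Yu and Elwert (2025) encode this choice in a conditioning variable $Q$. They split the contribution of the treatment into conditional prevalence, conditional effect, conditional selection, and $Q$-distribution components.

A skeptical reader may want the most extreme decomposition that any $Q$ would produce. That $Q$ depends on unknown regressions of group membership, treatment, and treatment effects. It must therefore be learned, by searching an infinite-dimensional family. Does ordinary inference survive the search, and how accurate must the regressions be?

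Three literatures bear on this question without answering it. First, causal decomposition analysis provides estimators for a prespecified $Q$ (Jackson 2021; Jackson et al. 2026). Second, information design optimizes over conditioning variables, but it takes the quantities being summarized as given (Rayo and Segal 2010; Dworczak and Kolotilin 2019). Third, inference on optimal treatment rules accommodates unknown regressions, but its optimization is solved separately at each covariate value (Luedtke and van der Laan 2016). Here, the best stratum for one person depends on who else is placed in it.

In this article, we show that the search is asymptotically free when the regressions are accurate enough, and we determine what accuracy is needed. Suppose a margin condition holds with exponent $\gamma\in[0,1]$, and the fitted regressions have $L_k$ error $\epsilon$, with $k\ge2$. The minimax error for the extremes of the conditional prevalence, effect, and selection components is then of order
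$$n^{-1/2}+\epsilon^{k(1+\gamma)/(k+\gamma)}.$$
The case $\gamma=0$ imposes no margin restriction, and $\gamma=1$ holds whenever the regression scores have a bounded joint density. When $\gamma>0$ and the second term is negligible, our estimator is asymptotically normal and efficient. It requires one convex program per fold and no smoothness of the extremal $Q$.

Section 2 defines the estimands, establishes the sign reversals, and relates our work to earlier results. Section 3 contains the main theorems. Section 4 works through an example, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Estimands

### 2.1 The attainable set

Let $G\in\{a,b\}$ be the group, $D\in\{0,1\}$ the treatment, $Y^0,Y^1$ the potential outcomes, and $\tau=Y^1-Y^0$. Let $X$ contain the pre-treatment covariates, and let $Z\subseteq X$ contain those eligible for conditioning. A subscript $g$ on an expectation denotes conditioning on $G=g$. Write $p_g=\Pr(G=g)$, $p_g(Z)=\Pr(G=g\mid Z)$, $\pi=E(D\mid X,G)$, and $\mu_d=E(Y\mid D=d,X,G)$. We maintain four assumptions throughout, for a fixed $\zeta\in(0,1/4]$.

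**Assumption 1** (Consistency and boundedness). $Y=Y^D$ and $Y^0,Y^1\in[0,1]$.

**Assumption 2** (Group overlap). $p_g(Z)\ge\zeta$ for both $g$.

**Assumption 3** (Conditional ignorability). $Y^d\perp D\mid X,G$ for both $d$.

**Assumption 4** (Treatment overlap). $\zeta\le\pi\le1-\zeta$.

A conditioning variable is *admissible* if it is a measurable function of $Z$ and an independent uniform random number. This includes every subset, index, and binning of $Z$. Define
$$\xi_{gg'g''}(Q)=E_{g''}[E_g(\tau\mid Q)E_{g'}(D\mid Q)],\qquad \xi_0=E_a(D\tau)-E_b(D\tau).$$
The components of Yu and Elwert are
$$\begin{aligned}
\text{Conditional prevalence}&=\xi_{bab}-\xi_{bbb},&\text{Conditional effect}&=\xi_{aaa}-\xi_{baa},\\
\text{Conditional selection}&=\xi_0-\xi_{aaa}+\xi_{bbb},&Q\text{-distribution}&=\xi_{baa}-\xi_{bab}.
\end{aligned}$$
They sum to $\xi_0$, the disparity minus its baseline component, which does not depend on $Q$.

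Let $\xi(Q)=(\xi_{aaa},\xi_{bbb},\xi_{bab},\xi_{baa})$. The *attainable set* $\mathcal A$ consists of its values over admissible $Q$. For $\lambda\in\mathbb R^4$, our estimand is
$$\Theta=\sup_Q\theta(Q),\qquad\theta(Q)=\lambda\cdot\xi(Q).$$
Up to the constant $\xi_0$, the choices $\lambda$ and $-\lambda$ give the two extremes of any component.

### 2.2 Sharp bounds

The five *scores* of $Z$ are $p_a(Z)$ and, for each group, $E_g(D\mid Z)$ and $E_g(\tau\mid Z)$. The scores of $Q$ are defined in the same way. We collect the scores of $Z$ in $W=(W_a,W_b)$, where
$$W_g=\frac{p_g(Z)}{p_g}\big(1,\ E_g(D\mid Z),\ E_g(\tau\mid Z)\big).$$
Write the coordinates of $w\in\mathbb R^6$ as $(r_g,d_g,y_g)$ for $g=a,b$. With $M=E(W\mid Q)$,
$$\theta(Q)=E\,\Phi(M),\qquad\Phi(w)=\frac{u_av_a}{r_a}+\frac{u_bv_b}{r_b},\tag{1}$$
where $u_a=d_a$, $v_a=\lambda_1y_a+\lambda_3y_b$, $u_b=\lambda_2d_b+\lambda_4d_a$, and $v_b=y_b$.

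Both $W$ and $M$ lie in the compact convex set
$$\mathcal W_0=\{w:\ \zeta\le r_g\le1/\zeta,\ \ |d_g|,|y_g|\le r_g/\zeta\}.$$
Replacing $\zeta$ by $\zeta/2$ defines a set $\mathcal W$ that contains $\mathcal W_0$ in its interior.

Put $\sigma_g=(u_g+v_g)/(2r_g)$ and $\rho_g=(u_g-v_g)/(2r_g)$. Let $I\subset\mathbb R^2$ be a closed square containing $\sigma(w)$ and $\rho(w)$ for all $w\in\mathcal W$. For $s,t\in I$, define a linear function of $w$ by
$$\begin{aligned}h(w;s,t)&=\sum_g\big[s_g(u_g+v_g)-s_g^2r_g-t_g(u_g-v_g)+t_g^2r_g\big]\\&=\Phi(w)-\sum_gr_g(s_g-\sigma_g)^2+\sum_gr_g(t_g-\rho_g)^2.\end{aligned}\tag{2}$$

A *certificate* is a convex Lipschitz function $\psi$ on $\mathbb R^6$ such that $\psi\ge\Phi$ on $\mathcal W$ and $E\psi(W)=\Theta$.

**Theorem 1** (Sharp bounds). *There is a constant $C$, depending only on $\lambda$ and $\zeta$, such that:*

*(a) $\mathcal A$ is compact and convex. In particular, some admissible $Q^*$ attains $\Theta$.*

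*(b) There is a certificate $\psi_t(w)=\max_{s\in I}h(w;s,t(s))$, where $t:I\to I$ satisfies $|t(s)-t(s')|\le C|s-s'|^{1/2}$.*

*(c) For every $K$, some admissible $Q$ with at most $K$ values has $\theta(Q)\ge\Theta-C/K$. If $Z$ is atomless, this $Q$ can be a function of $Z$ alone.*

### 2.3 Sign reversals

One might expect the unconditional decomposition and the decomposition given all of $Z$ to bracket the others. When the scores have a density, neither is extreme in any direction.

**Theorem 2** (Sign reversals). *Suppose that (i) the scores of $Q$ have a Lebesgue density on $\mathbb R^5$, or (ii) the scores of $Z$ have such a density conditionally on $Q$. Then $\xi(Q)$ is an interior point of $\mathcal A\subset\mathbb R^4$.*

*In particular, if the scores of $Z$ have a density, the $Q$-distribution component takes both signs over finite partitions of $Z$. If also $Z=X$, so does the conditional selection component.*

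In such populations, the sign of conditional selection cannot be reported without defending the choice of $Q$. The extremes measure how much that choice matters.

### 2.4 Comparison with prior work

#### 2.4.1 Comparison with decomposition and specification analysis

Jackson (2021) introduced allowable covariates into causal decomposition as a normative choice. Yu and Elwert (2025) and Jackson et al. (2026) develop multiply robust estimators once that choice is made. Bounding a result across specifications goes back to Leamer's (1978) analysis of linear regression. Quintero et al. (2026) study sign reversals caused by the reference group in Oaxaca–Blinder decompositions. We hold the reference group and the confounder adjustment fixed and vary only $Q$.

#### 2.4.2 Comparison with information design

Equation (1) is a moment persuasion problem, and our certificates are the price functions of Dworczak and Kolotilin (2019). When $r_a$ and $r_b$ are constant, it is a quadratic problem of the kind studied by Rayo and Segal (2010) and Kramkov and Sîrbu (2022). The functions $\psi_t$ adapt the latter's Fitzpatrick functions. Malamud and Schrimpf (2021) show that optimal signals have reduced dimension.

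Theorem 1 is therefore groundwork adapted from this literature. Our main contribution concerns the case in which $W$ is never observed.

#### 2.4.3 Comparison with inference on optimal values

We borrow margin conditions from classification (Audibert and Tsybakov 2007) and optimal treatment rules (Luedtke and van der Laan 2016). Ji et al. (2023) combine duality with cross-fitting for partial identification. Those optimizations separate across covariate values, whereas our strata and their means are determined jointly. We resolve this by bounding the error from one side with a feasible stratification and from the other with a certificate.

## 3 Identification, estimation, and inference

We observe $n$ independent copies of $(X,G,D,Y)$. The usual pseudo-outcome
$$\delta=\mu_1-\mu_0+\frac{D(Y-\mu_1)}{\pi}-\frac{(1-D)(Y-\mu_0)}{1-\pi}$$
satisfies $E_g(\delta\mid Z)=E_g(\tau\mid Z)$. Hence $W$ and $\Theta$ are identified.

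### 3.1 Efficient influence function

For a certificate $\psi$, let
$$J(w,\eta)=\sup_{|v|\le\eta}\{\psi(w+v)+\psi(w-v)-2\psi(w)\}.$$
This is of order $\eta^2$ where $\psi$ is smooth. It is of order $\eta$ at a kink, where a small change in a person's scores can move that person to a very different stratum.

**Assumption 5** (Margin). For some $\gamma\in[0,1]$ and $\Lambda<\infty$, there is a $\Lambda$-Lipschitz certificate with $E\,J(W,\eta)\le2\Lambda\eta^{1+\gamma}$ for all $\eta>0$.

By Theorem 1, this always holds with $\gamma=0$. Let $M^*=E(W\mid Q^*)$ and
$$c^*=(c_a^*,c_b^*)=E[\nabla\Phi(M^*)\mid Z].$$

**Theorem 3** (Margin and EIF).

*(a) If the scores of $Z$ have a bounded density on $\mathbb R^5$, Assumption 5 holds with $\gamma=1$ for every $\lambda$.*

*(b) Under Assumption 5 with $\gamma>0$, $\Theta$ is pathwise differentiable in the nonparametric model, with efficient influence function (EIF)*
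$$\phi=\sum_g\frac{\mathbb 1(G=g)}{p_g}\,[\ell_g-E_g(\ell_g)],\qquad\ell_g=c_g^*\cdot(1,D,\delta).$$
*This is also the EIF of $\theta(Q^*)$ with $Q^*$ treated as known.*

### 3.2 Estimator and asymptotic distribution

Let $\Gamma$ be a regular grid of $K$ points in $I$. We cross-fit over two equal folds (Chernozhukov et al. 2018) and average the two results of the following steps.

1. Fit $\hat W$, $\hat\pi$, and $\hat\mu_d$ on the other fold. Constrain them so that $\hat W\in\mathcal W_0$, $\hat\pi\in[\zeta,1-\zeta]$, and $\hat\mu_d\in[0,1]$.

2. Assign each individual $i$ in the current fold to strata $s\in\Gamma$ with weights $q_{is}\ge0$, where $\sum_sq_{is}=1$. Choose the weights to maximize
$$\sum_{s\in\Gamma}\min_{t\in I}h(m_s;s,t),\qquad m_s=\sum_iq_{is}\hat W(Z_i).$$
The objective is concave. Break ties by a measurable rule that uses only the $\hat W(Z_i)$.

3. Put $\hat c_i=\sum_sq_{is}\nabla\Phi(m_s)$, summing over nonempty strata, and compute
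$$\hat\Theta=\sum_g\frac1{n_g}\sum_{i:G_i=g}\hat c_{ig}\cdot(1,D_i,\hat\delta_i).$$
Here $n_g$ is the size of group $g$ in the fold, and an empty average is zero.

Step 3 is a one-step estimator at the learned strata. It contains no correction for the search.

For $k\in[2,\infty]$, let $\|\cdot\|_k$ be the $L_k$ norm and define
$$\kappa=\frac{k(1+\gamma)}{k+\gamma},\qquad\text{with }\kappa=1+\gamma\text{ if }k=\infty.$$

**Assumption 6** (Convergence rates). For some $k\in[2,\infty]$, $\|\hat W-W\|_k^\kappa=o_p(n^{-1/2})$. For both $d$, $\|\hat\pi-\pi\|_2$ and $\|\hat\mu_d-\mu_d\|_2$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.

**Theorem 4** (Asymptotic distribution). *Suppose Assumption 5 holds with $\gamma>0$, Assumption 6 holds, and $K/\sqrt n\to\infty$. Then*
$$\hat\Theta-\Theta=\frac1n\sum_{i=1}^n\phi_i+o_p(n^{-1/2}).$$
*Thus $\hat\Theta$ is efficient and $\sqrt n(\hat\Theta-\Theta)\xrightarrow{d}\mathcal N(0,E\phi^2)$. The average squared estimated EIF is consistent for $E\phi^2$.*

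There is no upper limit on $K$, so the strata may contain very few observations. For conditional selection, we add Yu and Elwert's estimator of $\xi_0$ and its EIF.

Suppose the theorem applies to $\lambda$ and $-\lambda$ with positive variances. Extending each estimated extreme outward by $1.96$ standard errors then covers the component for all admissible $Q$ simultaneously, with asymptotic probability at least $0.95$.

### 3.3 Minimax rate

With $\gamma=1$, Assumption 6 asks for $o_p(n^{-1/4})$ in supremum norm but $o_p(n^{-3/8})$ in $L_2$. To show that these exponents are necessary, we use the structure-agnostic framework of Balakrishnan et al. (2023).

A *pilot* is a nonrandom collection $(\hat W,\hat\pi,\hat\mu_0,\hat\mu_1)$ obeying the constraints in Step 1. Given a pilot, let $\mathcal P_\epsilon$ contain all populations that satisfy Assumptions 1–5 with fixed $(\zeta,\gamma,\Lambda)$ and have
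$$\|\hat W-W\|_k\le\epsilon,\qquad\|\hat\pi-\pi\|_2\le\epsilon,\qquad\|\hat\mu_d-\mu_d\|_2\le\epsilon.$$

**Theorem 5** (Minimax rate). *Let $\epsilon\in[0,1]$. The constants below do not depend on $n$, $\epsilon$, or the pilot.*

*(a) For every $\lambda$ and every pilot, Steps 2 and 3 with $K\ge\sqrt n$ give*
$$\sup_{\mathcal P_\epsilon}E|\hat\Theta-\Theta|\le C(n^{-1/2}+\epsilon^\kappa).$$

*(b) Suppose $\lambda_1\ne0$ or $\lambda_2\ne0$, the covariates are $Z=X\in[0,1]^2$, and $\Lambda$ is sufficiently large. For each $n$ and $\epsilon$, there is a pilot such that every estimator $\tilde\Theta$ has*
$$\sup_{\mathcal P_\epsilon}E|\tilde\Theta-\Theta|\ge C^{-1}(n^{-1/2}+\epsilon^\kappa).$$
*This remains true when $\pi$ and $p_g(Z)$ are known.*

*Both bounds apply to the largest and smallest values of the conditional prevalence, effect, and selection components.*

**Table 1.** Special cases of Theorem 5.

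| Margin | Norm | Minimax rate | Root-$n$ estimation is possible exactly when |
|---|---|---|---|
| $\gamma=1$ | $L_\infty$ | $n^{-1/2}+\epsilon^2$ | $\epsilon=O(n^{-1/4})$ |
| $\gamma=1$ | $L_2$ | $n^{-1/2}+\epsilon^{4/3}$ | $\epsilon=O(n^{-3/8})$ |
| $\gamma=0$ | any $k\ge2$ | $n^{-1/2}+\epsilon$ | $\epsilon=O(n^{-1/2})$ |

## 4 Application

We consider a stylized version of the college example. Let $Z=X=(Z_1,Z_2)$ be two achievement scores, uniform on $[-1,1]^2$ in both groups. Let
$$\pi=\tfrac12+\tfrac14Z_1,\qquad E_a(\tau\mid Z)=\tfrac14Z_2,\qquad E_b(\tau\mid Z)=-\tfrac14Z_2.$$
With $m_j=E(Z_j\mid Q)$, conditional selection equals $-E(m_1m_2)/8$. It is zero whether $Q$ contains neither score, either score, or both. A robustness check over all subsets of the covariates would find no sensitivity.

However, $-m_1m_2\le(m_1-m_2)^2/4$, so Jensen's inequality bounds the component by $E(Z_1-Z_2)^2/32=1/48$. The choice $Q=Z_1-Z_2$ attains this bound. Symmetrically, the composite score $Q=Z_1+Z_2$ attains the minimum, $-1/48$. For an outcome measured in ranks, the component ranges over about $\pm2$ percentile points.

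The scores have no five-dimensional density here, but Assumption 5 still holds with $\gamma=1$. At either extremal $Q$, we have $\sigma(M)=\sigma(W)$ and $\rho(M)=\rho(EW)$. The constant map $t=\rho(EW)$ therefore gives a certificate, and this certificate is smooth on $\mathcal W$.

## 5 Discussion

Under a margin condition and sufficiently accurate regressions, an analyst can search over all conditioning variables and still report an ordinary Wald interval for the most extreme result. The customary fourth-root requirement in $L_2$ does not suffice for this purpose.

Three limitations remain. First, admissible variables include summaries that nobody would defend, so the bounds are conservative for a short list of candidates. Second, our lower bound does not cover the $Q$-distribution component, although the upper bound and the efficiency result do. Third, Theorem 5 assumes that only the accuracy of the regressions is known. Estimators that exploit their smoothness directly may do better.

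## Appendix A. Proofs for Section 2

In all appendices, $C$ denotes constants depending only on $\lambda,\zeta,\gamma,\Lambda,k$.

### A.1. Equation (1)

For bounded $f$, $E_g[f(Q)(1,D,\tau)]=E[f(Q)W_g]$. Hence $r_g(M)$ is the density of the group-$g$ law of $Q$ relative to its pooled law. The ratios $d_g/r_g$ and $y_g/r_g$ at $M$ equal $E_g(D\mid Q)$ and $E_g(\tau\mid Q)$. The coordinates of $\xi(Q)$ are therefore the expectations of $d_ay_a/r_a$, $d_by_b/r_b$, $d_ay_b/r_a$, and $d_ay_b/r_b$ at $M$.

The same argument works for any equivalent reference law of $Z$, with $p_g(Z)/p_g$ replaced by the density of the group-$g$ law relative to it.

### A.2. Theorem 1

We use only that $W\in\mathcal W_0$ and that $u_g,v_g$ are linear. The argument thus also applies to empirical distributions and to payoffs with a single term.

*Part (a).* Consider the laws of $(W,M)$ on $\mathcal W_0^2$ that have the given first marginal and satisfy $E[f(M)(W-M)]=0$ for all continuous $f$. They form a convex, weakly compact set. Each is realized by the admissible variable $Q=M$. By A.1, $\mathcal A$ is a continuous linear image of this set.

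*Part (c).* If $\psi$ is convex and $\psi\ge\Phi$ on $\mathcal W$, Jensen's inequality gives
$$\theta(Q)\le E\psi(M)\le E\psi(W).\tag{3}$$
Say that a finite $\Gamma\subset I$ has mesh $\beta$ if each point of $I$ is within $\beta$ of some point of $\Gamma$ in both coordinates. Put $\psi_t^\Gamma(w)=\max_{s\in\Gamma}h(w;s,t(s))$. By (2),
$$\psi_t^\Gamma+\beta^2(r_a+r_b)\ge\Phi\quad\text{on }\mathcal W.\tag{4}$$

For an admissible $\Gamma$-valued $S$, the quantity $Eh(W;S,t(S))$ is convex in $t\in I^\Gamma$. It is linear in $(E[\mathbb 1(S=s)W])_{s\in\Gamma}$, which ranges over a compact convex set. By (3), (4), and the minimax theorem,
$$\Theta-C\beta^2\le\min_tE\psi_t^\Gamma(W)=\max_S\min_tEh(W;S,t(S))\le\Theta.\tag{5}$$
For the last inequality, choose $t(S)=\rho(E[W\mid S])$ in (2). This shows that the inner minimum is at most $\theta(S)$. In particular, every maximizer $S$ has $\theta(S)\ge\Theta-C\beta^2$. A grid with at most $K$ points has $\beta^2\le C/K$.

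Given finitely many atomless finite measures, any randomized assignment to finitely many cells can be replaced by a partition with the same cell measures (Dvoretzky et al. 1951). Apply this to the law of $Z$ and to its reweightings by the positive and negative parts of the coordinates of $W$. This removes the randomization.

*Part (b).* Let $\psi$ be continuous and convex with $\psi\ge\Phi$ on $\mathcal W$, and set
$$F(s,t)=\max_{w\in\mathcal W}\{h(w;s,t)-\psi(w)\}.$$
By the minimax theorem and (2), $\min_{t\in I}F(s,t)\le0$. The function $F(s,t)-\zeta|t|^2/2$ is convex in $t$, and $F$ is $C$-Lipschitz in $s$. The minimizer $t(s)$ is therefore unique and satisfies
$$\zeta|t(s)-t(s')|^2\le F(s,t(s'))-F(s,t(s))+F(s',t(s))-F(s',t(s'))\le2C|s-s'|.$$
Let $\mathcal T$ be the class of maps $I\to I$ obeying this Hölder bound. We have found $t\in\mathcal T$ with $\psi_t\le\psi$ on $\mathcal W$.

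Apply this to the left side of (4), at a minimizer in (5), and let $\beta\to0$. We obtain $\inf_{\mathcal T}E\psi_t(W)\le\Theta$. The infimum is attained by the Arzelà–Ascoli theorem. Taking $s=\sigma(w)$ in (2) shows that $\psi_t\ge\Phi$ on $\mathcal W$, so (3) gives equality. ∎

### A.3. Properties of certificates

By (2), the linear function $h(\cdot;\sigma(m),\rho(m))$ is tangent to $\Phi$ at $m$. Hence
$$\nabla\Phi(m)\cdot w=h(w;\sigma(m),\rho(m)),\qquad\nabla\Phi(m)\cdot m=\Phi(m).$$
Let $\psi$ be any certificate and $Q^*$ any maximizer. Equality in (3) forces $\psi(M^*)=\Phi(M^*)$ almost surely. Since $\psi\ge\Phi$ near $M^*$, the vector $\nabla\Phi(M^*)$ is a subgradient of $\psi$ there. Thus, almost surely,
$$\psi(w)\ge\nabla\Phi(M^*)\cdot w\ \text{ for all }w,\qquad\psi(W)=\nabla\Phi(M^*)\cdot W.\tag{6}$$
The equality holds because both sides have mean $\Theta$. Conditioning on $Z$ shows that (6) also holds with $c^*$ in place of $\nabla\Phi(M^*)$.

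Consequently, the random convex function $B(v)=\psi(W+v)-c^*\cdot(W+v)$ satisfies
$$0\le B(v)\le B(v)+B(-v)\le J(W,|v|).\tag{7}$$

### A.4. Theorem 2

Both $W$ and $M$ lie in the hyperplane $H=\{p_ar_a+p_br_b=1\}$ and have $d_a>0$. They are smooth one-to-one transformations of the scores of $Z$ and $Q$. Use coordinates $(r_a,d_a,y_a,d_b,y_b)$ on $H$.

We claim that, for $\lambda\ne0$, the Hessian of $\Phi$ on $H\cap\mathcal W$ is indefinite wherever $d_a>0$. Its diagonal entries for $y_a$ and $y_b$ vanish. If it were semidefinite, both of these rows would vanish. The $(y_a,d_a)$ and $(y_b,d_b)$ entries then give $\lambda_1=\lambda_2=0$. The $(y_b,d_a)$ and $(y_b,r_a)$ entries give
$$\frac{\lambda_3}{r_a}+\frac{\lambda_4}{r_b}=0,\qquad-\frac{\lambda_3}{r_a^2}+\frac{\lambda_4p_a}{p_br_b^2}=0.$$
Hence $\lambda=0$, which proves the claim.

If $\xi(Q)$ is not interior to the convex set $\mathcal A$, then $Q$ maximizes $\theta$ for some $\lambda\ne0$. Let $\psi$ be a certificate for this $\lambda$.

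Under (i), note that near each point of $H\cap\mathcal W_0$ with $d_a>0$, the function $\Phi$ is strictly concave in some fixed direction. The nonnegative function $\psi-\Phi$ is strictly convex in that direction, so it has at most one zero on each such local segment. By Fubini's theorem, its zeros in this region form a null subset of $H$. This contradicts $\psi(M)=\Phi(M)$.

Under (ii), (6) shows that the conditional law of $W$ is carried by the convex set $\{w\in H:\psi(w)=\nabla\Phi(M)\cdot w\}$. This law has a density, so its mean $M$ is interior to that set in $H$. Hence $\Phi$ lies below its tangent plane near $M$, which contradicts indefiniteness.

Finally, suppose the scores of $Z$ have a density. A constant $Q$ satisfies (ii) and has zero $Q$-distribution component. If $Z=X$, then $Q=X$ satisfies (i) and has zero conditional selection by Assumption 3. Both components therefore take both signs, and Theorem 1(c) supplies finite partitions. ∎

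## Appendix B. Efficient influence function

### B.1. Theorem 3(a)

The next lemma is an elementary relative of the bounds on singularities of convex functions in Carlier et al. (2024).

**Lemma 1.** *Let $\psi$ be convex, Lipschitz, and positively homogeneous on $\mathbb R^j$. Let $\nu$ be a measure with density at most $A$ on a compact subset of a hyperplane that misses the origin. Then $\int J(w,\eta)\,d\nu\le C'A\eta^2$ for $\eta\le1$. The constant $C'$ depends only on the hyperplane, the subset, and the Lipschitz constant.*

*Proof.* For $z\in[1,2]$, homogeneity gives $J(w,\eta)\le J(zw,2\eta)$. Averaging over $z$ bounds the integral by a constant times $A\int\chi(w)J(w,2\eta)\,dw$, where $\chi\ge0$ is a fixed smooth function with compact support in $\mathbb R^j$.

The function $f_w(v)=\psi(w+v)+\psi(w-v)-2\psi(w)$ is convex and nonnegative. Its value at $v$ is at most its average over the ball of radius $2\eta$ around $v$. Hence $J(w,2\eta)$ is at most $2^j$ times the average of $f_w$ over $|v|\le4\eta$. Finally,
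$$\int\chi(w)f_w(v)\,dw=\int\psi(w)\{\chi(w+v)+\chi(w-v)-2\chi(w)\}\,dw=O(|v|^2).\qquad∎$$

Since $r_g\ge\zeta$, a bounded score density gives $W$ a bounded density on $H$. Apply Lemma 1 to the certificate in Theorem 1(b). For $\eta>1$, the Lipschitz bound suffices. ∎

### B.2. Theorem 3(b)

Consider observed-data submodels $dP_z=(1+zf)\,dP$, with $f$ bounded and of mean zero. Define $W_z$ from $P_z$, keeping the $P$-law of $Z$ as the reference law in A.1. Then $W_z=W+O(z)$ uniformly, so $W_z\in\mathcal W$ for small $z$. By (1) and (3),
$$E\Phi(E[W_z\mid Q^*])=\theta_{P_z}(Q^*)\le\Theta(P_z)\le E\psi(W_z).$$
By Taylor's theorem, the left side is $E(c^*\cdot W_z)+O(z^2)$. By (7) and Assumption 5, the right side is $E(c^*\cdot W_z)+O(|z|^{1+\gamma})$.

Both $\Theta$ and $\theta(Q^*)$ therefore have the same pathwise derivative as $\sum_gE_g[c_g^*\cdot(1,D,\tau)]$ with $c^*$ held fixed. This is a sum of group means and group average treatment effects with known weights, whose EIF is $\phi$ (see Hirano et al. 2003). ∎

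## Appendix C. Asymptotic distribution and upper bound

We condition on the fitted regressions and let $n$ denote the size of the current fold. Write $\mathbb P_n$ for its sample average and $\|\cdot\|_n$ for its empirical $L_2$ norm. Fix the certificate $\psi$ from Assumption 5.

For vectors $V_i\in\mathcal W_0$, let $\Theta_n(V)$ be the optimal value when the sample is treated as the population and $V$ replaces $W$.

### C.1. The population certificate is nearly optimal in the sample

By (3), the gap $\mathcal G_n=\mathbb P_n\psi(W)-\Theta_n(W)$ is nonnegative. To bound it, we exploit the fact that $I$ has dimension two. A similar use of low dimension appears in empirical optimal transport (Hundrieser et al. 2024).

**Lemma 2.** *For $n\ge2$, $E\mathcal G_n\le Cn^{-0.52}\log n$.*

*Proof.* Take grids $\Gamma_0\subset\Gamma_1$ with meshes $\beta_0=n^{-0.24}$ and $\beta_1=n^{-0.27}$, and with $|\Gamma_j|\le C\beta_j^{-2}$. Write $\psi_t^j=\psi_t^{\Gamma_j}$ for $t\in\mathcal T$, and evaluate all functions at $W$. Since $E(r_a+r_b)=2$, (3) and (4) give $E\psi_t^j\ge\Theta-2\beta_j^2$. Define
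$$\mathcal E_t=E\psi_t^1-\Theta+2\beta_1^2\ge0.$$

*Second moments.* Let $S=\sigma(M^*)$ and $T=\rho(M^*)$. Let $S_1\in\Gamma_1$ be a rounding of $S$ within $\beta_1$ in each coordinate. The variable $N=\psi_t^1-h(W;S_1,t(S_1))$ is bounded and nonnegative. Conditioning on $Q^*$ and using (2),
$$EN+\tfrac\zeta2E|t(S_1)-T|^2\le\mathcal E_t.$$
By (6), $\psi(W)=h(W;S,T)$. Since $h$ is Lipschitz in $(s,t)$, it follows that $E(\psi_t^1-\psi)^2\le C(\mathcal E_t+\beta_1^2)$.

Split $\psi_t^1-\psi=f_0+f_1$, with $f_0=\psi_t^0-\psi$ and $f_1=\psi_t^1-\psi_t^0$. The Hölder bound on $t$ gives $0\le f_1\le C\beta_0^{1/2}$. Also $Ef_1\le\mathcal E_t+2\beta_0^2$. Therefore,
$$Ef_1^2\le C\beta_0^{1/2}(\mathcal E_t+\beta_0^2),\qquad Ef_0^2\le C(\mathcal E_t+\beta_1^2+\beta_0^{5/2}).$$

*Uniform deviations.* The function $f_j$ is Lipschitz in the values of $t$ on $\Gamma_j$. Its class thus has a $1/n$-net in supremum norm with log-cardinality at most $C\beta_j^{-2}\log n$. Put $x_j=\beta_j^{-2}(\log n)/n$. Apply Bernstein's inequality and a union bound over the nets. With probability at least $1-1/n$, for all $t\in\mathcal T$,
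$$|(\mathbb P_n-E)f_0|\le C\big(\sqrt{x_0Ef_0^2}+x_0\big),\qquad|(\mathbb P_n-E)f_1|\le C\big(\sqrt{x_1Ef_1^2}+\beta_0^{1/2}x_1\big).$$
By the inequality of arithmetic and geometric means, the sum of these bounds is at most
$$\mathcal E_t+C\Big(x_0+\beta_1^2+\beta_0^{5/2}+\beta_0^{1/2}x_1+\sqrt{\beta_0^{5/2}x_1}\Big)\le\mathcal E_t+Cn^{-0.52}\log n.$$

Theorem 1(b), applied to the sample, gives $t\in\mathcal T$ with $\Theta_n(W)=\mathbb P_n\psi_t\ge\mathbb P_n\psi_t^1$. On the event above,
$$\mathcal G_n\le-\mathcal E_t+2\beta_1^2-(\mathbb P_n-E)(f_0+f_1)\le Cn^{-0.52}\log n.$$
Off that event, $\mathcal G_n\le C$. ∎

### C.2. Stability under estimated scores

Let $\Delta=\hat W-W$ and
$$R_n=\mathcal G_n+K^{-1}+\|\Delta\|_n^2+\mathbb P_nJ(W,2|\Delta|).$$

**Lemma 3.** *We have $|\mathbb P_n[(\hat c-c^*)\cdot W]|\le CR_n$. Moreover, for any vectors $U_i\in\mathbb R^6$,*
$$\mathbb P_n[(\hat c-c^*)\cdot U]\le CR_n+\mathbb P_nJ(W,2|U|)+C\|U\|_n^2.\tag{8}$$

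*Proof.* For $m\in\mathcal W_0$ and $v\in\mathbb R^6$,
$$\nabla\Phi(m)\cdot v\le\psi(v)+C|v-m|^2.$$
For $v\in\mathcal W$, this follows from Taylor's theorem and $\Phi\le\psi$. Otherwise $|v-m|$ is bounded away from zero, and it follows from $\Phi(m)\le\psi(m)$ and the Lipschitz property.

Take vectors $V_i\in\mathcal W_0$ and any randomized stratification of the sample. Let $c_i$ be the average, over the strata of individual $i$, of $\nabla\Phi$ at the stratum mean of $V$. Apply the last display to the stratum means of $V$ and of arbitrary vectors $V'$. Jensen's inequality gives
$$\mathbb P_n[(c-c^*)\cdot V']\le\mathbb P_nB(V'-W)+C\|V'-V\|_n^2.\tag{9}$$

Let $c^o$ arise from a stratification attaining $\Theta_n(W)$. Then $\mathbb P_n[(c^*-c^o)\cdot W]=\mathcal G_n$. Apply (9) with $V=W$ at the reflected point $V'=W-\Delta$, and use (7). This yields $\mathbb P_n[(c^*-c^o)\cdot\Delta]\le CR_n$, and hence
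$$\mathbb P_n[(c^*-c^o)\cdot\hat W]\le CR_n.$$

Step 2 computes a maximizer in (5) for $\hat W$. The stratification behind $c^o$ is also feasible for $\hat W$. By A.2 and Taylor's theorem,
$$\mathbb P_n(\hat c\cdot\hat W)\ge\Theta_n(\hat W)-C/K\ge\mathbb P_n(c^o\cdot\hat W)-C\|\Delta\|_n^2-C/K.$$
Combining the last two displays,
$$\mathbb P_n[(c^*-\hat c)\cdot\hat W]\le CR_n.\tag{10}$$

Now use (9) with $c=\hat c$, $V=\hat W$, and $V'=\hat W+U$, and add (10). Since $B(\Delta+U)\le\{B(2\Delta)+B(2U)\}/2$, we obtain (8).

Adding (10) to (8) with $U=\Delta$ gives $\mathbb P_n[(c^*-\hat c)\cdot W]\le CR_n$. The opposite bound is (9) with $V=\hat W$ and $V'=W$. ∎

### C.3. Theorems 4 and 5(a)

Suppose $\|\Delta\|_k\le\epsilon\le1$ and $k<\infty$. Splitting according to whether $2|\Delta|\le\eta$ gives
$$EJ(W,2|\Delta|)\le C\eta^{1+\gamma}+C\epsilon^k\eta^{1-k}.$$
The choice $\eta=\epsilon^{k/(k+\gamma)}$ bounds this by $C\epsilon^\kappa$. For $k=\infty$, the same bound is immediate. Since $\kappa\le2$, Lemma 2 yields
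$$ER_n\le C(n^{-0.52}\log n+K^{-1}+\epsilon^\kappa).\tag{11}$$

Let $O_g=\mathbb 1(G=g)(1,D,\delta)/p_g$, so that $E(O\mid Z)=W$. Define $\hat O$ by replacing $\delta$ with $\hat\delta$. Let $\bar\ell_g$ be the group averages in Step 3, and let $\hat p_g=n_g/n$. Then, exactly,
$$\begin{aligned}\hat\Theta-\Theta={}&\mathbb P_n\phi+\mathbb P_n[(\hat c-c^*)\cdot W]+\mathbb P_n[(\hat c-c^*)\cdot(O-W)]\\&+\mathbb P_n[\hat c\cdot(\hat O-O)]+\sum_g(1-\hat p_g/p_g)(\bar\ell_g-E_g\ell_g).\end{aligned}$$
The vectors $\hat c_i$ are bounded and are fixed given $Z_1,\dots,Z_n$. The four remainder terms are controlled as follows.

- The first is at most $CR_n$ in absolute value, by Lemma 3.
- Given the $Z_i$, the second has mean zero and variance at most $C\|\hat c-c^*\|_n^2/n$.
- For the third, direct calculation gives $|E(\hat\delta-\delta\mid X,G)|\le C|\hat\pi-\pi|\sum_d|\hat\mu_d-\mu_d|$. Its mean given the $Z_i$ thus has expected absolute value at most $C\|\hat\pi-\pi\|_2\sum_d\|\hat\mu_d-\mu_d\|_2$. Its expected conditional variance is at most $C\|\hat\delta-\delta\|_2^2/n$.
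- In the fourth, $\bar\ell_g$ is bounded and $E|1-\hat p_g/p_g|\le Cn^{-1/2}$.

Together with (11), these bounds prove Theorem 5(a). The usual doubly robust estimator of $\xi_0$ adds an error of at most $C(n^{-1/2}+\epsilon^2)$.

Under the conditions of Theorem 4, $R_n=o_p(n^{-1/2})$. Taking $U=n^{-1/4}(\hat c-c^*)$ in (8) gives
$$\|\hat c-c^*\|_n^2\le n^{1/4}\{CR_n+\mathbb P_nJ(W,Cn^{-1/4})+Cn^{-1/2}\}=O_p(n^{-\gamma/4}).$$
Also $\|\hat\delta-\delta\|_2=o_p(1)$, so $\bar\ell_g\to E_g\ell_g$ in probability. All four remainders are therefore $o_p(n^{-1/2})$, and the estimated EIF converges in $\|\cdot\|_n$. Averaging over the two folds proves Theorem 4. ∎

## Appendix D. Minimax lower bound

### D.1. Reduction to a plane

Let $G$ be a fair coin independent of $Z$. Call $g=a$ the active group if $\lambda_1\ne0$, and $g=b$ otherwise. Give the other group propensity $1/2$ and zero conditional effect. Then $W$ lies in a plane $\Pi$ on which only $(d_g,y_g)$ varies.

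If $g=a$, put
$$u=\lambda_1(d_a-r_a/2),\qquad v=y_a+(\lambda_3+\lambda_4)y_b/\lambda_1.$$
If $g=b$, put
$$u=\lambda_2(d_b-r_b/2)+\lambda_3(d_a-r_a/2)+\lambda_4(d_a-r_b/2),\qquad v=y_b.$$
In either case, substitution shows that on $\mathcal W$,
$$\Phi=uv/r_g+L+O(\operatorname{dist}(\cdot,\Pi)^2),$$
where $L$ is linear and is proportional to $v$ on $\Pi$. On $\Pi$, $u$ is a nonzero multiple of the active propensity minus $1/2$, and $v$ is the active conditional effect.

By A.2, the one-term payoff $uv/r_g$ has a positively homogeneous, $C$-Lipschitz certificate $\psi_0$ that depends only on $(r_g,u,v)$. Then
$$\psi_0+L+C\{(1+\operatorname{dist}(\cdot,\Pi)^2)^{1/2}-1\}$$
is a certificate for $\Phi$. Its last term has a bounded Hessian. To verify Assumption 5, it therefore suffices to apply Lemma 1 to $\psi_0$ in dimension three.

Write $(u,v)=\alpha(x_1+x_2,\ x_1-x_2)$, so that $uv=\alpha^2(x_1^2-x_2^2)$. All points $x$ below lie in a fixed bounded set. We fix $\alpha>0$ so small that propensities lie in $[1/4,3/4]$ and $|v|\le1/4$. Outcomes are Bernoulli with mean $1/2+v$ for treated members of the active group, and with mean $1/2$ otherwise.

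### D.2. A certificate with a kink

Define the convex function
$$F(x)=\tfrac13(2|x_1|+x_2)_+^2=\sup_{s\ge0}\{s(2|x_1|+x_2)-\tfrac34s^2\}.$$
Taking $s=|x_1|$ shows that $F(x)\ge x_1^2-x_2^2$. By Jensen's inequality,
$$\Theta\le\alpha^2EF+EL.\tag{12}$$

For $x_1\ne0$ and $x_2>0$, put
$$s=\tfrac23(2|x_1|+x_2),\qquad m(x)=(s\operatorname{sign}x_1,\,-s/2),\qquad x^\dagger=2m(x)-x.$$
Then $F(x)=F(x^\dagger)=\tfrac34s^2=m_1^2-m_2^2$.

Call a law *balanced* if it is an equal mixture of the laws of such a random $x$ and of its partner $x^\dagger$. Give both points the label $Q=m(x)$. The conditional mean given $Q$ is then $Q$, so (12) is an equality for every balanced law. Mixtures of balanced laws are balanced. On each side of $x_1=0$, the partner map is a linear involution, so it preserves area.

### D.3. The term $\epsilon^\kappa$

For $0<\eta\le1/2$, let $\nu_\eta^0$ be uniform on $[-\eta/2,\eta/2]\times[1,2]$. Let $\nu_\eta^1$ be the law obtained by adding $\omega(\eta,-\eta)$, where $\omega$ is an independent fair sign. Let $\nu_\eta^\dagger$ be the partner law of $\nu_\eta^1$. Put $\bar\nu=(\nu_{1/2}^1+\nu_{1/2}^\dagger)/2$, and define
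$$\mathcal L_j=(1-\eta^\gamma)\bar\nu+\tfrac12\eta^\gamma\nu_\eta^\dagger+\tfrac12\eta^\gamma\nu_\eta^j,\qquad j=0,1.$$

*Separation.* For $x$ in the support of $\nu_\eta^0$, we have $2|x_1|+x_2\le\eta+x_2$. After the perturbation, this quantity has mean $2\eta+x_2$. Hence
$$\int F\,d\nu_\eta^1-\int F\,d\nu_\eta^0\ge2\eta/3.$$
The perturbation leaves $u$ unchanged and has mean zero in $v$, so it changes neither $EL$ nor $\xi_0$. Since $\mathcal L_1$ is balanced, (12) gives
$$\Theta(\mathcal L_1)-\Theta(\mathcal L_0)\ge\alpha^2\eta^{1+\gamma}/3.$$

*Margin.* The law $\bar\nu$ has a bounded density. The rest of $\mathcal L_j$ has mass $\eta^\gamma$ and density at most $C\eta^{\gamma-1}$. For $z\le1$, Lemma 1 and the Lipschitz property give
$$EJ(W,z)\le Cz^2+C\min(\eta^{\gamma-1}z^2,\ \eta^\gamma z)\le Cz^{1+\gamma}.$$
These constants, like those in D.1, depend only on $\lambda$ and $\zeta$. Assumption 5 thus holds for all sufficiently large $\Lambda$.

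*Indistinguishability.* Let $Z$ be uniform on $[0,1]^2$. In the null population, let $x$ be a function of $Z_1$ with law $\mathcal L_0$, with $Z_1$ also determining the mixture component. Take the null regressions as the pilot.

Divide the range of $Z_2$ into $N$ pairs of equal intervals. Give the two intervals of each pair opposite signs $\omega$, with the order chosen independently and uniformly across pairs. In the alternative, add $\omega(Z_2)(\eta,-\eta)$ to $x$ on the last mixture component. Every sign pattern produces the law $\mathcal L_1$, and all patterns share the null propensity.

The pilot errors are at most $C\eta^{1+\gamma/k}$. All these populations therefore belong to $\mathcal P_\epsilon$ when $\eta$ is a small constant times $\epsilon^{k/(k+\gamma)}$, with exponent $1$ if $k=\infty$.

The law of $(Z,G,D)$ is the same in all these populations, and the Bernoulli likelihood is affine in $\omega$. If no two observations fall in the same pair, the outcome law averaged over sign patterns equals the null law. The total variation distance between the null and the averaged alternative is thus at most $n^2/N$. Take $N=2n^2$. Le Cam's two-point inequality bounds the worst-case risk below by a constant times $\eta^{1+\gamma}$, which is of order $\epsilon^\kappa$.

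### D.4. The term $n^{-1/2}$

Scaling $\bar\nu$ by $z\in[1/2,1]$ preserves balance and a bounded density. By equality in (12), $\Theta$ is a nonconstant quadratic in $z$. Choose two scales with different values of $\Theta$, and mix them with weights $1/2$ and $1/2$, or $1/2\pm1/(4\sqrt n)$.

The two mixtures can be realized by changing only the law of $Z$, so a single pilot is exact for both. Their $n$-sample total variation distance is bounded away from one. Because $\Theta$ is affine in the mixing weight, their values differ by order $n^{-1/2}$. Le Cam's inequality gives a lower bound of this order.

For conditional selection, the extreme including $\xi_0$ equals $\pm\alpha^2E[F-x_1^2+x_2^2]$. This is a nonzero multiple of $z^2$, so the same argument applies.

Choosing the construction that gives the larger bound proves Theorem 5(b). ∎
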